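# The Range of Tunable Frequency Bias in Sobolev Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sobolev loss of order $s$ multiplies the rate at which a wide ReLU network learns frequency $\ell$ by $(1+\ell)^{2s}$. The loss is truncated at some frequency $L$, and the existing guarantee needs a width that grows with the resolution. We ask for which $s$ one width works for every $L$. For 2-layer networks on $\mathbb S^{d-1}$ trained by gradient flow, the answer is exactly $s<3/2$ when $d\ge4$. It is exactly $s<5/4$ when $d=3$ and the initial weights have equal length. The linearized network already fails at $s=1/2$, so the Neural Tangent Kernel (NTK) prediction remains true well beyond the approximation that motivates it. We also show that for $d\ge4$ and $1<s<3/2$, the common paired initialization follows the NTK at widths $m\gg L^{4s-4}$ and a different kernel at widths $m\ll L^{4s-4}$.

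## 1 Introduction

A wide neural network (NN) fits the low frequencies of a target before the high ones (Rahaman et al., 2019). The NTK (Jacot et al., 2018) quantifies this frequency bias. For a 2-layer ReLU NN on $\mathbb S^{d-1}$, the degree-$\ell$ part of the residual decays at a rate $2\mu_\ell\asymp\ell^{-d}$ (Basri et al., 2019). Yu, Yang and Townsend (2023) showed that the bias can be tuned. If the squared $L^2$ loss is replaced by a squared $H^s$ norm truncated at degree $L$, the rate becomes $2\mu_\ell(1+\ell)^{2s}$. In particular, $s=d/2$ counterbalances the bias.

Their theorem fixes the resolution first and then takes the width large. They also prove that a ReLU NN lies in $H^s$ for $s<3/2$, which suggests that the truncation is harmless in this range. However, the derivatives of the NN with respect to its parameters have jumps, so they lie in $H^s$ only for $s<1/2$. This raises a question: *for which $s$ are the tuned rates attained at a width that does not depend on the cutoff?*

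The known methods do not answer it. Results for modified or derivative-matching losses on finitely many samples (Cocola and Hand, 2020; Geifman et al., 2024) need a width that depends on the data. Bowman and Montúfar (2022), Gentile and Welper (2022) and Welper (2024) control the whole residual, but for the $L^2$ loss. The general theorems on lazy training (Chizat et al., 2019; Gentile and Welper, 2022; Boix-Adserà and Littwin, 2023) allow any Hilbert norm, provided the Jacobian is bounded in that norm. For $s\ge1/2$, no such bound is uniform in $L$. Baharlouei et al. (2026) point out a related difficulty for $H^1$ energies: the exact gradient contains terms supported on the kinks of the ReLUs, which pointwise differentiation misses.

We do not linearize the high frequencies. We treat the kinks as signed particles with a pair interaction that becomes singular as $L\to\infty$. The NTK prediction holds when these singularities affect only a vanishing fraction of the neurons.

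**Contributions.**

(1) We find the exact range of $s$ in which tuning works uniformly in the cutoff (Theorem 1). It is $s<\min\{(d+2)/4,\,3/2\}$, which never includes the counterbalancing value $d/2$.

(2) We show that the linearized NN fails for every $s\ge1/2$ (Proposition 1). On a whole interval of exponents, the NN therefore follows the NTK while its own linearization does not.

(3) For the paired initialization, we find a sharp transition at width $L^{4s-4}$ and identify the limiting dynamics on both sides (Theorem 2).

## 2 Preliminaries and notation

Let $d\ge3$. We write $f_\ell$ for the projection of $f\in L^2(\mathbb S^{d-1})$ onto the space $\mathcal H^d_\ell$ of spherical harmonics of degree $\ell$. Unlabelled norms and inner products of functions are those of $L^2$ with surface measure, and $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|^2$. For $\theta=(w,b)\in\mathbb R^{d+1}$, put $\sigma_\theta(x)=\mathrm{ReLU}(w\cdot x+b)$ and $\hat\theta=\theta/|\theta|$. The NN is
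$$\mathcal N=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_{\theta_r},$$
where the signs $a_r=\pm1$ are not trained.

Fix a bandlimited target $g$, and let $z=g-\mathcal N$. For a finite cutoff $L$, define
$$p_\ell=(1+\ell)^{2s}\mathbf 1_{\{\ell\le L\}},\qquad Af=\sum_\ell p_\ell f_\ell,\qquad \|f\|_A^2=\langle f,Af\rangle,\qquad \Phi=\tfrac12\|z\|_A^2 .$$
This is the loss of Yu et al. (2023), with $L=\ell_{\max}$ and exact integrals in place of quadrature. Subscripts such as $A_{<j}$ and $\Phi_{\ge j}$ restrict the degrees. The gradient flow is
$$\dot\theta_r=\frac{a_r}{\sqrt m}F_r,\qquad F_r=\psi_{Az}(\theta_r),\qquad \psi_f(\theta)=\int_{\{w\cdot x+b>0\}}(x,1)\,f(x)\,dx. \tag{1}$$
A solution is an absolutely continuous curve satisfying (1) for almost every $t$. The loss is $C^1$ unless some $\theta_r=0$, and every Clarke subgradient trajectory solves (1). Our results hold for any measurable choice of solutions.

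The initial parameters are $\theta_r^0=(w_r^0,0)$. For a fixed $\kappa>0$, the law of $w_r^0$ is either Gaussian with covariance $\kappa^2I$ or uniform on $\kappa\mathbb S^{d-1}$. **When $d=3$, we assume the uniform law.** We consider two schemes.

- *Independent initialization:* all the $w_r^0$ and $a_r$ are independent, and the signs are uniform.
- *Paired initialization:* there are $m/2$ independent weights, each shared by two *twins* with opposite signs.

In every case the NTK is $2K^\infty$, where $K^\infty(x,y)=(1+x\cdot y)(\pi-\arccos(x\cdot y))/(4\pi)$. The eigenvalues of $K^\infty$ satisfy $0<\mu_\ell\le C(1+\ell)^{-d}$ (Basri et al., 2019; Yu et al., 2023). The predicted residual is
$$z^\infty(t)=\sum_\ell e^{-2\mu_\ell p_\ell t}z_\ell(0).$$
Given cutoffs $L=L_m$, we say that training *follows the NTK* if, for every bandlimited $g$ and every $T>0$,
$$\sup_{0\le t\le T}\|z(t)-z^\infty(t)\|_A\to0\quad\text{in probability as }m\to\infty. \tag{2}$$

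## 3 Frequency biasing with an arbitrary cutoff

Our first result determines when (2) holds with no relation between the width and the cutoff. Let
$$s_d=\min\Big\{\frac{d+2}4,\frac32\Big\}=\begin{cases}5/4,&d=3,\\3/2,&d\ge4.\end{cases}$$

**Theorem 1.** *Consider the independent initialization.*

*(i) If $s<s_d$, then training follows the NTK for every sequence $L_m$.*

*(ii) If $s\ge s_d$, then there are $g$, $T$ and $L_m$ for which (2) fails. It fails already in a single fixed degree $\ell\in\{0,3\}$.*

Since $L_m$ is arbitrary in (i), the width needed for a given accuracy and confidence is independent of $L$. Since $s_d\le d/2$, part (ii) shows that counterbalancing or reversing the bias has no such guarantee. This does not conflict with Yu et al. (2023), who fix the cutoff first.

The proof is in the supplementary material. The two terms in $s_d$ have different origins. At $s=3/2$, the energy of one kink becomes infinite. At $s=(d+2)/4$, the force between two *tangent* kinks becomes infinite.

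Neurons move by about $m^{-1/2}$, and their initial spacing is about $m^{-1/(d-1)}$. For $d\ge4$, most of them never approach a neighbor. For $d=3$, the two scales agree. When $s\ge5/4$, the NTK dynamics then requires a positive fraction of the kinks to pass through tangencies that they cannot cross. When $s<5/4$, tangencies are harmless, but we must exclude chain reactions of collisions.

The first-order Taylor expansion of $\mathcal N$ at initialization is
$$\mathcal N^{\rm lin}(x)=\frac1{\sqrt m}\sum_r a_r\mathbf 1_{\{w_r^0\cdot x>0\}}(w_r\cdot x+b_r).$$

**Proposition 1.** *Consider the independent initialization and $s\ge1/2$. Train $\mathcal N^{\rm lin}$ by gradient flow on the same loss. For fixed $m$ and $t>0$, almost surely $\mathcal N^{\rm lin}_\ell(t)\to0$ as $L\to\infty$, for every odd $\ell\ge3$.*

For example, take $s=1$, a target of degree 3, and cutoffs that grow fast enough. The NN learns the target at the predicted rate, while its linearization does not learn it at all.

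## 4 Frequency biasing with a paired initialization

Pairing is a standard way to make the initial NN vanish without changing its NTK (Chizat et al., 2019; Su and Yang, 2019; Zhang et al., 2020). Yu et al. (2023) mention it as an alternative to taking $\kappa$ small. The differences between the two schemes found by Zhang et al. (2020) and Chen et al. (2024) come from the random initial function. With a Sobolev loss, pairing can change the kernel itself.

Let $\nu_\ell$ be the eigenvalues of the arc-cosine kernel $\mathbb E_\xi[\mathrm{ReLU}(\xi\cdot x)\mathrm{ReLU}(\xi\cdot y)]$, with $\xi$ uniform on $\mathbb S^{d-1}$. Then $\nu_\ell=0$ for odd $\ell\ge3$, and $\nu_\ell\asymp(1+\ell)^{-d-2}$ for even $\ell$ (Bach, 2017).

**Theorem 2.** *Consider the paired initialization, with $d\ge4$ and $s<3/2$.*

*(i) If $s\le1$, or if $L_m^{4s-4}/m\to0$, then training follows the NTK.*

*(ii) If $s>1$ and $L_m^{4s-4}/m\to\infty$, then for every $g$, $T$ and $\ell$,*
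$$\sup_{0\le t\le T}\big\|z_\ell(t)-e^{-\nu_\ell(1+\ell)^{2s}t}g_\ell\big\|\to0\quad\text{in probability}.$$

The idea is that the target pulls two twins apart with a force of order one, while their attraction reaches $L^{2s-2}/\sqrt m$. In (ii), the attraction wins, and twins can differ only in length. Odd degrees $\ell\ge3$ are then not learned on bounded time intervals. Even degrees are learned at rates of order $\ell^{2s-d-2}$ instead of $\ell^{2s-d}$. Raising the cutoff can thus strengthen the low-frequency bias that the loss was chosen to weaken.

## 5 Discussion

Membership of the NN in $H^s$ gives the right limit on $s$ for $d\ge4$, but not on $\mathbb S^2$. Beyond $s_d$, or beyond $s=1$ with pairing, the cutoff must be chosen together with the width.

Our results concern gradient flow, exact integration and bounded time intervals. We do not treat the circle, Gaussian weights on $\mathbb S^2$, or the critical window $m\asymp L^{4s-4}$. The smallest sufficient width for $s\ge s_d$ also remains open.

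# Supplementary Material

Section A bounds the interaction of two neurons. Section B reduces (2) to a bound on the forces between nearby neurons. Section C proves Theorem 1 and Proposition 1, and Section D proves Theorem 2.

Constants $c,C>0$ may depend on $d,s,\kappa,g,T$, but not on $m$ or $L$. The letter $X$ denotes a random variable that is bounded in probability as $m\to\infty$, and it may change from line to line. Neither $X$ nor the $o_P(1)$ bounds depend on $t\in[0,T]$. We write $\operatorname{av}_r=\frac1m\sum_r$.

## A The interaction of two neurons

A neuron *has a kink* if $|b|<|w|$. Otherwise it is affine on the sphere. For a neuron with a kink, write $\theta=R(\xi,-u)$ with $R=|w|$ and $u=\cos\phi$, where $0<\phi<\pi$.

Let $\lambda=(d-2)/2$, and let $P_\ell^\alpha$ be the ultraspherical polynomial normalized by $P^\alpha_\ell(1)=1$. Put $Z_\ell=(\dim\mathcal H_\ell^d/|\mathbb S^{d-1}|)P^\lambda_\ell$. The Funk–Hecke formula gives
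$$(\sigma_\theta)_\ell(x)=Rc_\ell(u)Z_\ell(\xi\cdot x),\qquad c_\ell(u)=|\mathbb S^{d-2}|\int_u^1(t-u)P_\ell^\lambda(t)(1-t^2)^{\lambda-1/2}dt. \tag{3}$$
By Rodrigues' formula, there is $C_d>0$ such that, for $\ell\ge2$,
$$c_\ell=C_d(1-u^2)^{\lambda+3/2}P_{\ell-2}^{\lambda+2},\qquad c_\ell'=-(d+1)C_d(1-u^2)^{\lambda+1/2}P_{\ell-1}^{\lambda+1}. \tag{4}$$
We also use $(P_\ell^\alpha)'=\frac{\ell(\ell+2\alpha)}{2\alpha+1}P_{\ell-1}^{\alpha+1}$ and Darboux's formula (Szegő, 1975, Theorem 8.21.8). The latter says that, uniformly on compact subsets of $(0,\pi)$,
$$P_\ell^\alpha(\cos\phi)=C_\alpha(\ell\sin\phi)^{-\alpha}\big[\cos((\ell+\alpha)\phi-\alpha\pi/2)+O(1/\ell)\big],\qquad C_\alpha>0. \tag{5}$$
With $\vartheta_\ell=(\ell+\lambda)\phi-\lambda\pi/2$, it follows for $|u|\le1/2$ that
$$c_\ell=-C\ell^{-\lambda-2}\sin^{\lambda+1}\!\phi\,[\cos\vartheta_\ell+O(1/\ell)],\qquad c_\ell'=-C\ell^{-\lambda-1}\sin^\lambda\!\phi\,[\sin\vartheta_\ell+O(1/\ell)]. \tag{6}$$

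From now on, $N$ ranges over $4,8,16,\dots$. For two neurons with kinks, let $\rho=\arccos(\xi\cdot\xi')$ and
$$G_N(\theta,\theta')=\sum_{N\le\ell<2N}p_\ell\langle(\sigma_\theta)_\ell,(\sigma_{\theta'})_\ell\rangle=RR'\sum_{N\le\ell<2N}p_\ell c_\ell(u)c_\ell(u')Z_\ell(\cos\rho).$$
Define
$$\tau=\min_{\pm,\pm}\operatorname{dist}(\rho\pm\phi\pm\phi',2\pi\mathbb Z),\qquad k_N(\theta,\theta')=(1+N\sin\rho)^{-\lambda}(1+N\tau)^{-1}.$$
The quantity $\tau$ vanishes when the kinks are tangent. If either neuron has no kink, we set $G_N=k_N=0$.

**Lemma 1.** *We have $\|(\sigma_\theta)_\ell\|\le C|\theta|(1+\ell)^{-2}$ and*
$$|\nabla_1G_N|\le CR'\sin^{d/2}\!\phi'\,N^{2s-2}k_N,\qquad|\nabla_1\nabla_2G_N|\le CN^{2s-1}k_N.$$
*If $|u|\le1/2$, then $|\nabla_1G_N(\theta,\theta)|\le CRN^{2s-3}$.*

*Proof.* Call a sequence on $N\le\ell<2N$ a *wave of frequency $\rho$ and size $B$* if it equals $\operatorname{Re}(h_\ell e^{i\ell\rho})$, with $\max|h_\ell|+\sum|h_{\ell+1}-h_\ell|\le CB$. We claim that for $\alpha>0$, $P_\ell^\alpha(\cos\rho)$ is such a wave of size $(1+N\sin\rho)^{-\alpha}$.

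Laplace's integral is
$$P_\ell^\alpha(\cos\rho)=C\int_{-1}^1(\cos\rho+iv\sin\rho)^\ell(1-v^2)^{\alpha-1}dv.$$
If $N\sin\rho\le1$, take $h_\ell=e^{-i\ell\rho}P_\ell^\alpha(\cos\rho)$. Then $|h_\ell|\le1$ and $|h_{\ell+1}-h_\ell|\le2\sin\rho$, as required. Otherwise, deform the chord from $e^{-i\rho}$ to $e^{i\rho}$ into two radii:
$$P_\ell^\alpha(\cos\rho)=C(\sin\rho)^{1-2\alpha}\operatorname{Im}\Big[e^{i(\ell+1)\rho}\int_0^1t^\ell(1-t)^{\alpha-1}(1-te^{2i\rho})^{\alpha-1}dt\Big].$$
Since $|1-te^{2i\rho}|\asymp1-t+\sin\rho$, the last factor has modulus at most $C(\sin\rho)^{\alpha-1}(1+N(1-t))^{|\alpha-1|}$. Hence the amplitude is $O((N\sin\rho)^{-\alpha})$. A difference in $\ell$ inserts a factor $1-t$ and gains $1/N$. This proves the claim, and the same argument applies to the indices $\ell-1$ and $\ell-2$.

By (4), $c_\ell$ and $c_\ell'$ are waves of frequency $\phi$, with sizes $N^{-\lambda-2}\sin^{\lambda+1}\phi$ and $N^{-\lambda-1}$. Since $\|Z_\ell(\xi\cdot{})\|\asymp\ell^\lambda$, the first assertion follows.

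Next, $Z_\ell(\cos\rho)$ is a wave of size $N^{2\lambda}(1+N\sin\rho)^{-\lambda}$. A spherical derivative in $\xi$ or $\xi'$ gives $Z'_\ell\cdot O(\sin\rho)$. A mixed derivative gives $Z''_\ell\cdot O(\sin^2\rho)+Z'_\ell\cdot O(1)$. These coefficients do not depend on $\ell$, so each derivative multiplies the size by at most $N$.

A product of waves of frequencies $\rho,\phi,\phi'$ is a sum of waves of frequencies $\rho\pm\phi\pm\phi'$. The weights $p_\ell$ have maximum and total variation $O(N^{2s})$, even in the block containing $L$. Summation by parts bounds the sum of each resulting wave by its size times $CN/(1+N\tau)$. This gives the two displayed estimates.

Finally, $2\nabla_1G_N(\theta,\theta)$ is the gradient of $R^2\sum p_\ell Z_\ell(1)c_\ell(u)^2$. The derivative in $R$ is $O(RN^{2s-3})$. By (6), the derivative in $u$ is a bounded multiple of $R^2\sum p_\ell\ell^{-3}(\sin2\vartheta_\ell+O(1/\ell))$. This is $O(R^2N^{2s-3})$, because $2\phi$ stays away from $2\pi\mathbb Z$. ∎

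We record two properties of $k_N$. Moving $(\xi,\phi)$ by $\delta$ changes it by a factor of at most $C(1+N\delta)^{d/2}$. Also, if $\xi$ is uniform and the other variables are fixed, then $\rho$ has density proportional to $\sin^{2\lambda}\rho$. Therefore
$$\mathbb Ek_N\le CN^{-d/2}\log N,\qquad\mathbb Ek_N^2\le CN^{1-d}. \tag{7}$$

## B The force on a typical neuron

This section applies to both initialization schemes.

### B.1 A priori bounds

Assume $s<3/2$. Lemma 1 gives $\|\sigma_\theta\|_{H^s}\le C|\theta|$, and shows that $\theta\mapsto\sigma_\theta$ is continuous into $H^s$. It also gives
$$\mathbb E\Phi(0)\le C,\qquad\mathbb E\Phi_{\ge j}(0)\le Cj^{2s-3}. \tag{8}$$
Let $\|Y\|_m^2=\operatorname{av}_r|Y_r|^2$ and $D_r=\int_0^T|F_r|\,dt$. Since $\dot\Phi=-\|F\|_m^2$,
$$\Phi(t)+\int_0^T\|F\|_m^2\,dt+\operatorname{av}_rD_r^2\le X. \tag{9}$$

Fix $\epsilon\in(0,1/20)$, sufficiently small in terms of $d$ and $s$. Call $r$ *slow* if $D_r\le m^\epsilon$ and $m^{-\epsilon}\le|\theta_r^0|\le m^\epsilon$. The fraction of neurons that are not slow is $O_P(m^{-\epsilon})$. For a slow neuron, $|\theta_r(t)|/|\theta_r^0|=1+o(1)$, and $\hat\theta_r$ moves by $O(\delta)$, where $\delta=m^{-1/2+2\epsilon}$.

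Define $\Psi_tf=(\psi_f(\theta_r(t)))_r$, as an operator from $L^2$ to the space with norm $\|\cdot\|_m$. Then $F=\Psi_tAz$ and $\dot z=-\Psi_t^*F$. Since $\xi\cdot x$ has a bounded density for $d\ge3$, Cauchy–Schwarz gives
$$|\psi_f(\theta)|\le C\|f\|,\qquad|\psi_f(\theta)-\psi_f(\theta')|\le C\|f\|\,|\hat\theta-\hat\theta'|^{1/2}. \tag{10}$$
Together with a variance bound in the Hilbert–Schmidt norm, this yields
$$\sup_t\|\Psi_t-\Psi_0\|+\|\Psi_0^*\Psi_0-2K^\infty\|=O_P(m^{-\epsilon/2}). \tag{11}$$

### B.2 High frequencies act only through contacts

Let $N_0$ be a power of two with $N_0\asymp m^{1/2+\epsilon}$. Two distinct neurons are *in contact* if both have kinks and $N_0\sin\rho\le1$. The *contact force* on $r$ is
$$I_r=-\frac1{\sqrt m}\sum_{q\text{ in contact with }r}a_q\sum_{N\ge N_0}\nabla_1G_N(\theta_r,\theta_q).$$

**Lemma 2.** *Let $s<s_d$. There is $\gamma>0$ such that, simultaneously for all powers of two $4\le j\le N_0$,*
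$$\sup_t\ \operatorname{av}_r\mathbf 1_{\{r\text{ slow}\}}\big|F_r-\psi_{A_{<j}z}(\theta_r)-I_r\big|\le Xj^{-\gamma}.$$
*If $d\ge4$, the bound also holds with the supremum inside the average.*

*Proof.* We decrease $\gamma$ as needed.

*Sampling.* Put $k_{r,N}(\theta')=(1+N\delta)^{d/2}k_N(\theta_r^0,\theta')$. For slow $r$, we have $k_N(\theta_r(t),\theta')\le Ck_{r,N}(\theta')$ at all times. Since $0\le k_N\le1$, we can apply (7) and Chernoff's inequality on a $1/m$-net of pairs $(\xi',\phi')$. With probability tending to one,
$$\operatorname{av}_rk_N(\theta_r^0,\theta')\le C\big(N^{-d/2}\log N+m^{-1}\log m\big)$$
for all $\theta'$ and all $N\le N_0$. For these $N$, we have $1+N\delta\le CN^{6\epsilon}$ and $m^{-1}\log m\le CN^{-2+5\epsilon}$. The hypothesis $s<s_d$ says that $2s-1<\min\{d/2,2\}$. Thus, for small $\epsilon$,
$$\sup_{\theta'}N^{2s-1}\operatorname{av}_rk_{r,N}(\theta')\le CN^{-\gamma},\qquad N\le N_0. \tag{12}$$

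*The initial field.* Let $H_N=\sum_{N\le\ell<2N}p_\ell\psi_{z_\ell(0)}$. We claim that
$$\sup_\theta|H_N(\theta)|\le XN^{-\gamma},\qquad N\le N_0. \tag{13}$$
It suffices to consider $N$ above the bandlimit of $g$. Then $H_N=0$ in the paired scheme. In the independent scheme, $H_N(\theta)=-m^{-1/2}\sum_qa_q\nabla_1G_N(\theta,\theta_q^0)$ is a sum of independent centered terms. For a fixed $n\ge8d/\epsilon$, Rosenthal's inequality, Lemma 1 and (7) give
$$(\mathbb E|H_N(\theta)|^n)^{1/n}\le CN^{2s-2}\big(N^{-1}+m^{1/n-1/2}\big)\le CN^{2s-3+4\epsilon}.$$
Take an $N^{-8}$-net of the directions $\hat\theta$. Maximizing over it costs a factor $CN^\epsilon$. By (10), the error off the net is at most $CN^{-1}\|z(0)\|$. Hence $\mathbb E\sup|H_N|\le CN^{-2\gamma}$, and summing over $N$ gives (13).

*Blocks below $N_0$.* The contribution of block $N$ to $F_r(t)$ equals
$$H_N(\theta_r(t))-\int_0^t\operatorname{av}_q\nabla_1\nabla_2G_N(\theta_r(t),\theta_q(t'))F_q(t')\,dt'.$$
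For slow $r$, its supremum over $t$ is at most
$$XN^{-\gamma}+CN^{2s-1}\int_0^T\operatorname{av}_qk_{r,N}(\theta_q)|F_q|\,dt'.$$
By (12) and (9), the average over $r$ is at most $XN^{-\gamma}$. We sum this over $j\le N<N_0$.

*The remaining blocks.* Their contribution is $-m^{-1/2}\sum_qa_q\sum_{N\ge N_0}\nabla_1G_N(\theta_r,\theta_q)$. For slow $r$, the term $q=r$ is $O(m^{-1/2+\epsilon})$ by Lemma 1. If $q\ne r$ is not in contact with $r$, then $k_N\le C(N_0/N)^\lambda k_{N_0}$. Since $2s-2<\lambda$, these terms total at most
$$Cm^{-1/2}N_0^{2s-2}\sum_q|w_q|\sin^{d/2}\!\phi_q\;k_{r,N_0}(\theta_q). \tag{14}$$
At each time, (12) bounds the average of (14) over $r$ by $Cm^{1/2}N_0^{-1-\gamma}\operatorname{av}_q|w_q|\le XN_0^{-\gamma}$. This proves the first assertion.

If $d\ge4$, each summand in (14) is at most $W_r(\theta_q)$, where $W_r(\theta')=|w'|\sin^2\!\phi'\,k_{r,N_0}(\theta')$. Extended by zero, this function is Lipschitz, with $|\nabla W_r|\le CN_0k_{r,N_0}$. Hence
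$$\sup_tW_r(\theta_q(t))\le W_r(\theta_q^0)+CN_0m^{-1/2}\int_0^Tk_{r,N_0}(\theta_q)|F_q|\,dt.$$
Inserting this in (14) and using (12) again proves the second assertion. ∎

### B.3 An energy estimate

Let $J\asymp\log m$ be a power of two, and define
$$V=\Psi_tA_{<J}z,\qquad E=F-V,\qquad\mathcal E(t)=\int_0^t\|E\|_m^2,\qquad\beta(t)=\operatorname{av}_r\min\{1,|I_r|\}.$$

**Lemma 3.** *Let $s<s_d$. Then $V=V'+V''$, where $\max_r|V_r'|\le X$ and $\|V''(t)\|_m^2\le C\mathcal E(t)+o_P(1)$. Moreover,*
$$\Phi_{\ge J}(t)+\mathcal E(t)\le X\int_0^t\beta+o_P(1). \tag{15}$$
*If $\int_0^T\beta=o_P(1)$, then (2) holds.*

*Proof.* The errors in (11) remain $o_P(1)$ after multiplication by any power of $J$. Thus $v=\Psi_0A_{<J}z$ satisfies $\|V-v\|_m=o_P(1)$, and
$$\dot v=-M(v+E)+o_P(1),\qquad M=\Psi_0A_{<J}\Psi_0^*,$$
where the last error is measured in $L^2([0,T];\|\cdot\|_m)$.

Apart from the degrees below 4, which contribute $O(1/m)$, the blocks of the symmetric matrix $M$ are $m^{-1}\sum_{N<J}\nabla_1\nabla_2G_N(\theta_r^0,\theta_q^0)$. By Lemma 1 and (12), its absolute row sums are bounded. So $M$ is bounded both in the maximum norm and in $\|\cdot\|_m$. By (13), $\max_r|v_r(0)|\le X$. Duhamel's formula now gives the decomposition, with $V'=e^{-tM}v(0)$.

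Next, $\dot\Phi_{\ge J}=-\|E\|_m^2-\langle E,V\rangle_m$. We have
$$X|E_r|\le\tfrac14|E_r|^2+(X+X^2)\min\{1,|E_r|\},$$
and Lemma 2 gives $\operatorname{av}_r\min\{1,|E_r|\}\le\beta+o_P(1)$. Hence
$$|\langle E,V\rangle_m|\le\tfrac12\|E\|_m^2+X\beta+C\mathcal E+o_P(1).$$
Integration, (8) and Gronwall's inequality prove (15).

Suppose that $\int_0^T\beta=o_P(1)$. By (11) and (15), $\dot z=-2K^\infty A_{<J}z+o_P(1)$ in $L^2([0,T];L^2)$. This gives convergence in every fixed degree. The degrees $\ell\ge J$ are controlled by (15). For the degrees $j\le\ell<J$, (11) gives
$$\|A_{[j,J)}^{1/2}\Psi_t^*\|^2\le\sup_{\ell\ge j}2\mu_\ell p_\ell+o_P(1)\le Cj^{2s-d}+o_P(1).$$
By (8) and (9), this part of $z(t)$ has $A$-norm at most $X(j^{s-3/2}+j^{s-d/2})+o_P(1)$. The tail of $z^\infty$ is bounded by that of $z(0)$. Letting $m\to\infty$ and then $j\to\infty$ proves (2). ∎

## C The theory of frequency biasing with an arbitrary cutoff

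Write $\varrho(y,y')=\min_\pm|y\mp y'|$.

### C.1 Convergence for $d\ge4$

*Proof of Theorem 1(i) for $d\ge4$.* Let $h=m^{-2/5}$. Call $r$ *isolated* if $\varrho(\xi_r^0,\xi_q^0)>4h$ for all $q$ other than $r$ and, in the paired scheme, its twin. The expected fraction of neurons that are not isolated is at most $Cmh^{d-1}=o(1)$.

Since $\delta+N_0^{-1}=o(h)$, a slow isolated neuron can be in contact only with its twin or with neurons that are not slow. At a given time, each of the latter is in contact with at most two slow isolated neurons. Therefore
$$\sup_t\operatorname{av}_r\mathbf 1_{\{r\text{ is in contact with a neuron other than its twin}\}}=o_P(1). \tag{16}$$
In the independent scheme there are no twins. Thus $\beta=o_P(1)$, and Lemma 3 applies. ∎

### C.2 Convergence for $d=3$

*Proof of Theorem 1(i) for $d=3$.* We have $|\hat\theta_r\cdot F_r|=|\langle\sigma_{\hat\theta_r},Az\rangle|\le X$ for all $r$. So, with probability tending to one, all the lengths $|\theta_r|$ stay in $[\kappa/2,2\kappa]$.

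Give neuron $r$ the position $y_r=w_r/\max\{|w_r|,|b_r|\}$ in $\mathbb R^3/\pm$, with the distance $\mathsf d=\sqrt m\,\varrho$. Its speed is at most $C|F_r|$. Say that two distinct neurons *touch* if their distance is at most $2\sqrt m/N_0\asymp m^{-\epsilon}$. Neurons in contact touch.

Let $t_r$ be the first time in $[0,T]$ at which $r$ touches another neuron, or $\infty$ if there is none. Let $\omega(t)=\operatorname{av}_r\mathbf 1_{\{t_r\le t\}}$. Since $\beta\le\omega$, it suffices to prove $\omega(T)=o_P(1)$. Call $r$ a *seed* if, at time $t_r$, it touches some $q$ with $t_q=t_r$.

*Step 1: there are $o_P(m)$ seeds.* Fix $B\ge1$, $0<\eta<1$ and a power of two $j\ge4$. Work on the event that $\Phi(0)$ and the variable $X$ of Lemma 2 are at most $B$.

The curve $f(t)=\int_0^tA_{<j}z$ starts at zero and takes values in a fixed finite-dimensional space. Since $\mu_\ell p_\ell\le C$, it satisfies
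$$\mathbb E_\xi|\psi_{\dot f}(\xi,0)|^2=\langle\dot f,2K^\infty\dot f\rangle\le CB.$$
Because $\mu_\ell>0$, the curves with these properties form a deterministic compact set $\mathcal F$ in the uniform norm. For $f\in\mathcal F$, define the model path
$$y_r^f(t)=\xi_r^0+\frac{a_r}{\kappa\sqrt m}\Pi_r\psi_{f(t)}(\theta_r^0),$$
where $\Pi_r$ takes the $w$-component and projects it orthogonally to $\xi_r^0$.

Before $t_r$, we have $I_r=0$. By Lemma 2, (10) and Taylor's formula, the actual curve $f$ satisfies
$$\operatorname{av}_r\mathbf 1_{\{r\text{ slow}\}}\sup_{t\le\min\{t_r,T\}}\mathsf d(y_r,y_r^f)\le CBj^{-\gamma}+o_P(1).$$
Replace $f$ by a member of a sufficiently fine fixed finite net of $\mathcal F$. All but a fraction $CBj^{-\gamma}/\eta+o_P(1)$ of the neurons then stay within $\eta$ of their model paths until they first touch. Call these neurons *regular*.

Let $Y_f$ count the pairs whose model paths are within $3\eta$ at some common time. Suppose two regular neurons have the same first touching time, and at that time touch each other or a common neuron. Then their pair is counted by $Y_f$. So the number of seeds is at most $2Y_f$ plus twice the number of irregular neurons.

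Fix $f$ in the net, and condition on $\xi_r^0,a_r,a_q$. For the pair $(r,q)$ to be counted, we need $\xi_q^0=\pm\xi_r^0+O_f(m^{-1/2})$. By (10), for large $m$ the point $\xi_q^0$ must then lie within $\mathsf d$-distance $4\eta$ of one of two fixed curves. Their lengths are at most
$$C\int_0^T\big(|\psi_{\dot f}(\xi_r^0,0)|+|\psi_{\dot f}(-\xi_r^0,0)|\big)\,dt.$$
The conditional probability is therefore uniformly $O_f(1/m)$, and its mean is at most $C\eta\sqrt B/m$. It follows that $\mathbb EY_f\le C\eta\sqrt B\,m$ and $\operatorname{Var}Y_f=O_f(m)$. Apply Chebyshev's inequality to each member of the net. Letting $m\to\infty$, $j\to\infty$, $\eta\to0$ and $B\to\infty$, in that order, completes Step 1.

*Step 2: there are no chain reactions.* Choose a deterministic $\Gamma=\Gamma_m\to\infty$, with $\Gamma\le\log m$, such that $\Gamma^2$ times the number of seeds is $o_P(m)$. Partition $\mathbb S^2/\pm$ into the Voronoi cells $Q$ of a maximal $\Gamma/2$-separated set. Each cell has probability of order $\Gamma^2/m$. Their $3\Gamma$-neighborhoods $Q^*$ in $\mathbb R^3/\pm$ have bounded overlap.

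Discard the neurons whose paths are longer than $\Gamma$. Also discard those that start in a cell $Q$ with any of the following properties:

- $Q$ initially contains more than twice its expected number of neurons;
- $Q^*$ contains $y_q(t_q)$ for a seed $q$;
- $Q^*$ contains $y_q(t_q)$ for more than $m^{\epsilon/2}$ indices $q$.

By (9), Chebyshev's inequality, Step 1 and bounded overlap, we have discarded $o_P(m)$ neurons.

Suppose that a remaining neuron $q_0$ starts in $Q$ and has $t_{q_0}\le t$. We construct a path backward in time. If $q_i$ is not a seed, then at time $t_{q_i}$ it touches some $q_{i+1}$ with $t_{q_{i+1}}<t_{q_i}$. Jump to $q_{i+1}$ and follow it back to time $t_{q_{i+1}}$.

This path starts within $\Gamma$ of $Q$. It ends at the first touching position of a seed, which lies outside $Q^*$. Until it first leaves $Q^*$, its jumps total $O(m^{-\epsilon/2})$. So it travels a distance of at least $\Gamma$ continuously inside $Q^*$, in a total time of at most $T$. By Cauchy–Schwarz,
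$$\sum_q\int_0^t\mathbf 1_{\{t_q\le t',\ y_q(t')\in Q^*\}}|F_q|^2\,dt'\ge c\,\Gamma^2.$$
Each such cell starts with at most $C\Gamma^2$ neurons. Summing over the cells gives
$$\omega(t)\le C\int_0^t\operatorname{av}_q\mathbf 1_{\{t_q\le t'\}}|F_q|^2\,dt'+o_P(1).$$
Insert $F=V'+V''+E$, and use Lemma 3 with $\beta\le\omega$. We obtain $\omega(t)\le X\int_0^t\omega+o_P(1)$. Gronwall's inequality finishes the proof. ∎

### C.3 Failure for $s\ge3/2$, and failure of linearization

*Proof of Theorem 1(ii) for $s\ge3/2$, and of Proposition 1.* Both models are positively homogeneous of degree one in $\Theta=(\theta_r)_r$. For either model,
$$\frac{d}{dt}\frac{|\Theta|^2}2=\langle g-z,Az\rangle\le\tfrac12\|g\|_{H^s}^2-\Phi.$$
Since $\Phi$ is nonincreasing, $|\Theta(t)|^2+2t\Phi(t)\le|\Theta(0)|^2+t\|g\|_{H^s}^2$. Fix $m$, the initialization and $t>0$, and let $L\to\infty$. The parameters stay bounded. By Fatou's lemma, every limit point defines a function in $H^s$.

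For the linearized model, the great spheres $\{w_r^0\cdot x=0\}$ are almost surely distinct. A piecewise smooth function in $H^{1/2}$ has no jump across them. Thus, at a limit point, $w_r\cdot x+b_r$ vanishes on the $r$th great sphere, so $\theta_r$ is a multiple of $\theta_r^0$. The limit is a combination of the $\sigma_{\theta_r^0}$, which have no components of odd degree $\ell\ge3$. This proves Proposition 1.

For the NN with $s\ge3/2$, the gradient of a limit lies in $H^{1/2}$. It therefore has no jumps, so the kinks cancel and the limit is affine, as in Proposition 2 of Yu et al. (2023). Hence $\mathcal N_3(t)\to0$ as $L\to\infty$. Take $0\ne g\in\mathcal H_3^d$, and choose $L_m$ so large that $\mathcal N_3(T)=o_P(1)$. Then $z_3(T)\to g$, whereas $z_3^\infty(T)=e^{-2\mu_3p_3T}g$. ∎

### C.4 Failure at tangencies for $d=3$

*Proof of Theorem 1(ii) for $d=3$ and $5/4\le s<3/2$.* Take a large constant target $g\equiv g_0$, and let $T=\kappa/(2\pi g_0)$. In this proof, $c$ and $C$ do not depend on $g_0$ or $T$. For the constant function 1, we have $\psi_1(\theta_r^0)=(\pi\xi_r^0,2\pi)$. Put
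$$e_r=\sup_{t\le T}\Big|\int_0^tF_r-g_0t\,\psi_1(\theta_r^0)\Big|.$$

Call $(r,q)$ a *special pair* if $a_r=1$, $a_q=-1$, $\sqrt m\,\rho_{rq}(0)\in[1/2,1]$, and $\mathsf d(\xi_i^0,\xi_r^0)\ge10$ for all other $i$. The expected number of special pairs is at least $cm$. Resampling one neuron changes the number by $O(1)$, so its variance is $O(m)$ by the Efron–Stein inequality. Hence there are at least $cm/2$ special pairs with probability tending to one.

Fix a small $\eta>0$ depending only on $\kappa$. Say that a neuron $i$, possibly $r$ or $q$, *spoils* the pair if $e_i>\eta\max\{1,\mathsf d(\xi_i^0,\xi_r^0)\}$. Special pairs are separated, so $i$ spoils at most $Ce_i^2$ of them.

*Step 1: for large $L$, every special pair is spoiled.* Fix a large $m$, and suppose that $(r,q)$ is not spoiled. Then every neuron $i$ keeps its kink, has length comparable to $\kappa$, and satisfies
$$\sqrt m\,|\xi_i-\xi_i^0|+\big|\sqrt m(\phi_i-\pi/2)-a_it/T\big|\le Ce_i+o(1). \tag{17}$$
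Consequently, $\sqrt m\,\rho_{rq}$ stays in $[1/4,2]$. Moreover, $\zeta=\rho_{rq}-\phi_r+\phi_q$ is positive at time 0 and negative at time $T$. Consider its first zero. Below, $O_m(1)$ denotes a deterministic bound that may depend on $m$ and $g_0$, but not on $L$.

For any two kinks, $\tau\ge\min\{\rho,\pi-\rho\}-|\phi-\pi/2|-|\phi'-\pi/2|$. By (17), $\tau\ge m^{-1/2}$ between either member of the pair and any other neuron. By Lemma 1, the force from each such neuron is at most $C+C\sum_NN^{2s-3}/\tau=O_m(1)$. The self-interactions, the target and the degrees below 4 also contribute $O_m(1)$. The pair contributes $-G/m$ to the loss, where $G=\sum_NG_N(\theta_r,\theta_q)$. Hence
$$(\dot\theta_r,\dot\theta_q)=m^{-1}\nabla G+O_m(1).$$

We expand $\nabla G$ using (5), (6) and the formula for $(P_\ell^{1/2})'$. The remainders and the derivatives of the amplitudes are $O_m(\ell^{2s-9/2})$, so they are summable. The main terms have size $\ell^{2s-7/2}$ and frequencies $\rho_{rq}\pm\phi_r\pm\phi_q$.

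At $\zeta=0$, three of these frequencies are at distance at least $cm^{-1/2}$ from $2\pi\mathbb Z$. They contribute $O_m(1)$ by summation by parts. The fourth comes from differentiating the phase in a positive multiple of
$$\ell^{2s-9/2}\cos\big((\ell+\tfrac12)\zeta-\pi/4\big).$$
Its derivative in $\zeta$ at zero is positive. Thus
$$\nabla G=\alpha\Big(\sum_{\ell=4}^L\ell^{2s-7/2}\Big)\nabla\zeta+O_m(1),$$
with $\alpha\ge c$ and $c\le|\nabla\zeta|\le C$. The sum diverges as $L\to\infty$, because $s\ge5/4$. For a sufficiently large deterministic $L=L_m$, we get $\dot\zeta>0$ at the first zero of $\zeta$, which is impossible.

For these cutoffs, every special pair is spoiled. Hence
$$\operatorname{av}_re_r^2\ge c\quad\text{with probability tending to one}. \tag{18}$$

*Step 2: the NTK prediction contradicts (18).* Suppose that (2) holds in degree zero. Put $U=\Psi_tz_0$ and $\mathcal D=\frac12\|z_0(0)\|^2-\frac12\|z_0(T)\|^2$. The flow satisfies
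$$\int_0^T\langle F,U\rangle_m=\mathcal D,\qquad\int_0^T\|F\|_m^2\le\mathcal D+\Phi_{\ge1}(0).$$
By (11) and the assumed convergence,
$$\int_0^T\|U\|_m^2=\int_0^T2\mu_0\|z_0\|^2+o_P(1)=\mathcal D+o_P(1).$$
Therefore $\int_0^T\|F-U\|_m^2\le\Phi_{\ge1}(0)+o_P(1)$. Since $g_0T$ is a constant, we also have $|z_0(t)-g_0|\le C(1+\|\mathcal N(0)\|)+o_P(1)$. Together with (11), these bounds give
$$\operatorname{av}_re_r^2\le CT\,\Phi_{\ge1}(0)+CT^2(1+\|\mathcal N(0)\|^2)+o_P(1).$$
Both $\Phi_{\ge1}(0)$ and $\|\mathcal N(0)\|^2$ have bounded expectations and do not depend on $g_0$. For large $g_0$, the time $T$ is small, and Markov's inequality contradicts (18). ∎

## D The theory of frequency biasing with a paired initialization

Write $\theta_+$ and $\theta_-$ for two twins with signs $+1$ and $-1$. Let $\theta^0$ be their common initial value, and put $\Delta=\hat\theta_+-\hat\theta_-$.

*Proof of Theorem 2(i).* By (16) and Lemma 3, it suffices to bound the contact force between two slow twins. If $s>1$, Lemma 1 bounds it by $C|\theta^0|L^{2s-2}/\sqrt m$. Its average tends to zero by hypothesis.

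Let $s\le1$. For slow twins, $\tau=\big|\rho-|\phi_+-\phi_-|\big|$, so $|\Delta|\le C(\sin\rho+\tau)$. Thus $k_N\le C(1+N|\Delta|)^{-1/2}$. We can also compare the force with the self-interaction, using homogeneity and the mixed derivative bound. Lemma 1 gives
$$|\nabla_1G_N(\theta_\pm,\theta_\mp)|\le C|\theta^0|\min\big\{(1+N|\Delta|)^{-1/2},\ N^{-1}+N|\Delta|\big\}.$$
The sum over dyadic $N$ is at most $C|\theta^0|$, uniformly in $\Delta$. So the contact force is at most $C|\theta^0|/\sqrt m$, and $\beta=o_P(1)$. ∎

*Proof of Theorem 2(ii).* Put $\Lambda=L^{2s-2}/\sqrt m$, which tends to infinity. Since $4s-4<2$, we may choose $\epsilon$ so small that $L/N_0\to\infty$.

*Step 1: most pairs feel only a small external force.* For an isolated pair with initial direction $\xi^0$, define
$$\chi(w)=|w|\big(1-\varrho(w/|w|,\xi^0)/(2h)\big)_+.$$
This function is $C/h$-Lipschitz and initially vanishes at every neuron outside the pair. The sets $\{\chi>0\}$ for different isolated pairs are disjoint. Integrating along the paths of the neurons gives
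$$\sum_{\text{isolated pairs}}\ \sup_t\sum_{q\notin\text{pair}}\chi(w_q(t))\le\frac C{h\sqrt m}\sum_qD_q=O_P(m^{9/10}).$$
Thus the supremum is at most $m^{-1/20}$ for all but $o_P(m)$ pairs.

A neuron in contact with a slow member of the pair has $\chi(w_q)\ge|w_q|/2$. By Lemma 1, the contact forces from outside the pair then total at most $C\Lambda m^{-1/20}$. Lemma 2 with $j=4$, together with (10), shows that $\sup_t|F_r-I_r|\le\Lambda^{1/2}$ for all but $o_P(m)$ neurons.

Call an isolated pair *good* if both twins are slow, these bounds hold, and $|\theta^0|\ge\Lambda^{-1/4}$. All but $o_P(m)$ pairs are good. For a good pair, each of $F_\pm$ differs from the contact force exerted by the twin by $o(\Lambda|\theta^0|)$, uniformly in time.

*Step 2: good pairs stay bound.* Let $S(\theta)=\sum_{\ell\ge N_0}p_\ell^{1/2}(\sigma_\theta)_\ell$. For $|\theta|\asymp1$ and $|u|\le1/2$, we claim that
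$$|DS^*S|\le C,\qquad\|DS\|\le CL^{s-1/2},\qquad\|D^2S\|\le CL^{s+1/2},$$
$$\|DS(\theta)v\|\ge cL^{s-1/2}|v|\quad\text{for }v\perp\theta. \tag{19}$$
The first bound is the self-interaction estimate of Lemma 1. For $i\le2$, (3)–(5) give $c_\ell^{(i)}=O(\ell^{i-\lambda-2})$, and the $i$th derivatives of $Z_\ell(\xi\cdot{})$ in $\xi$ have norm $O(\ell^{\lambda+i})$. This proves the next two bounds.

For (19), let $(\dot R,\dot\xi,\dot u)$ be the components of $v$. Then $|\dot\xi|+|\dot u|\asymp|v|$, and the derivative of (3) is
$$(\dot Rc_\ell+R\dot u\,c_\ell')Z_\ell(\xi\cdot x)+Rc_\ell\,Z_\ell'(\xi\cdot x)\,\dot\xi\cdot x.$$
The two terms are orthogonal by reflection symmetry, and $\|Z'_\ell(\xi\cdot x)\,\dot\xi\cdot x\|\asymp\ell^{\lambda+1}|\dot\xi|$. In (6), both $\cos^2\vartheta_\ell$ and $\sin^2\vartheta_\ell$ have mean $1/2+O(1/L)$ over $L/2\le\ell\le L$. The term with $\dot R$ is of lower order. Summing over these degrees proves (19).

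Now take a good pair with $|\Delta|=\eta/L$, where $\eta$ is a small constant. The twins are in contact, since $L/N_0\to\infty$. Let $v$ be the projection of $\Delta$ orthogonal to $\hat\theta_+$. The contact force of the twin contributes
$$\frac{|\theta_-|}{\sqrt m\,|\theta_+|}\big\langle DS(\hat\theta_+)v,S(\hat\theta_-)\big\rangle$$
to $\sqrt m\,\Delta\cdot\frac d{dt}\hat\theta_+$. Taylor's formula gives $S(\hat\theta_-)=S(\hat\theta_+)-DS(\hat\theta_+)v+O(L^{s+1/2}|\Delta|^2)$. The inner product is therefore at most
$$C|\Delta|-cL^{2s-1}|\Delta|^2+CL^{2s}|\Delta|^3.$$
For small $\eta$ and large $m$, the contribution is at most $-c\eta\Lambda|\Delta|$. By Step 1, all other forces contribute $o(\Lambda)|\Delta|$. The same argument applies to $-\sqrt m\,\Delta\cdot\frac d{dt}\hat\theta_-$.

Thus $\frac d{dt}|\Delta|^2<0$ whenever $|\Delta|=\eta/L$. Since $\Delta(0)=0$, we conclude that $|\Delta|\le\eta/L$ on $[0,T]$.

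*Step 3: the limiting dynamics.* Let $f\in\mathcal H_\ell^d$. By (9), (11) and $\mathcal N(0)=0$,
$$\langle\mathcal N(t),f\rangle=\operatorname{av}_r\psi_f(\theta_r^0)\cdot\int_0^tF_r+o_P(1).$$
By Cauchy–Schwarz, the pairs that are not good contribute $o_P(1)$. For a good pair,
$$\int_0^t(F_++F_-)=\sqrt m(\theta_+-\theta_-)=\sqrt m\,|\theta_-|\Delta+\sqrt m\,(|\theta_+|-|\theta_-|)\hat\theta_+.$$
The component orthogonal to $\theta^0$ is $O(m^{1/2+\epsilon}/L+m^\epsilon\delta)=o(1)$. Hence only the radial components remain.

Homogeneity gives $\hat\theta\cdot\psi_f(\theta)=\langle\sigma_{\hat\theta},f\rangle$. For slow $r$, the uniform continuity of $\hat\theta\mapsto\sigma_{\hat\theta}$ into $H^s$ then gives
$$\hat\theta_r^0\cdot F_r=\langle\sigma_{\hat\theta_r^0},Az\rangle+O(\delta|F_r|)+o(1)\|z\|_A.$$
Consequently,
$$\langle\mathcal N(t),f\rangle=\int_0^t\Big\langle\operatorname{av}_r\langle\sigma_{\hat\theta_r^0},f\rangle\,\sigma_{\hat\theta_r^0},\ Az\Big\rangle\,dt'+o_P(1).$$
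By the law of large numbers in $H^s$, the average converges to $\nu_\ell f$. Letting $f$ range over a basis of $\mathcal H_\ell^d$, we obtain
$$z_\ell(t)=g_\ell-\nu_\ell p_\ell\int_0^tz_\ell+o_P(1).$$
Gronwall's inequality completes the proof. ∎
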